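# The Price of a Fixed Probability Path: Black-box and cryptographic lower bounds for Generator Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for Generator Matching (GM) that apply to general probability paths, provided they are fixed independently of the data distribution. The targets are normalizing flows on $\{0,1\}^d$ with one linear layer and one coupling layer, so they have exact samplers and likelihoods. First, let the network call the coupling function as a black box. Take any simulation-free objective with subexponential parameters whose excess loss controls sampling. For almost all such flows, a near-optimal loss requires $2^{\Omega(d)}$ bits of weights or calls. Second, let the learner see the flow's entire circuit. Take any discrete-time GM design with polynomially many steps, each revealing at most $d/8$ bits. Under the Learning with Errors assumption, every polynomial-time learner has Kullback–Leibler GM loss $\omega(\log d)$ on some polynomial-size flow. Both obstructions disappear if the path may depend on the flow's linear layer.

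## 1 Introduction

Normalizing flows (Dinh et al., 2014) learn the route from noise to data, and they must traverse it during training. Diffusion models, flow matching and discrete diffusion prescribe the route and learn it by regression. Holderrieth et al. (2025) showed that this second approach works for arbitrary Markov processes. Their framework, *Generator Matching*, leaves the state space, the probability path, the generator and the Bregman loss open to choice.

A design space this large might contain a path that costs nothing in expressive power: one that works efficiently for every distribution a small flow can represent. Individual paths have known computational barriers (see Section 8), but a different path can avoid such a barrier. For example, a random linear code is believed hard to denoise under Gaussian noise, yet Gaussian elimination denoises it under masking. Holderrieth et al. (2025, App. E) found experimentally that none of the paths they compared is best in all settings.

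We show that the obstruction comes from fixing the path in advance. We make the following contributions:

1. **Impostors:** For networks that call a random coupling function as a black box, simulation-free training cannot tell a network from an impostor that almost never generates a valid sample (Theorem 1).
2. **Exponential lower bounds:** In that model, any objective with subexponential parameters whose loss controls sampling needs networks of size $2^{\Omega(d)}$ (Theorem 2). For jump models with subexponential size and rate bounds, the GM loss is linear in $d$ (Proposition 1).
3. **No black box:** Under Learning with Errors, no polynomial-time learner fits all one-layer flows along a fixed discrete-time path that reveals the data gradually. This holds even when the learner is given the flow's circuit (Theorem 3).
4. **Learned paths:** The same flows become easy if the path depends on their linear layer, or if training may feed one network output back into the network (Proposition 2).

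| Result | Designs covered | Access to the flow | Assumption | Loss lower bound |
|---|---|---|---|---|
| Theorem 2 | $(\eta,T)$-sound simulation-free objectives | black box, arbitrary weights | all sizes at most $2^{d/100}$ | $\eta/2$ |
| Proposition 1 | bounded-rate jump models | black box, arbitrary weights | size and rate bounds $2^{o(d)}$ | $\Omega(d)$ |
| Theorem 3 | gradual discrete-time designs | full circuit, efficient training | LWE (subexponential LWE) | $\omega(\log d)$ ($d^{\Omega(1)}$) |

*Table 1: Overview of the lower bounds. In each row the design is independent of the flow.*

## 2 Generator Matching with a fixed path

A GM **design** specifies a conditional path $p_t(\cdot|z)$ from a prior to each data point $z$. It also specifies a conditional generator for this path, linearly parameterized by $F_t^z$, and a Bregman divergence $D$. For a data distribution $\pi$, let $F_t^\pi(x)$ be the posterior mean of $F_t^z(x)$ given $X_t=x$. It parameterizes the **marginal generator**. With $t$ uniform, $z\sim\pi$ and $x\sim p_t(\cdot|z)$, set

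$$L_{\rm gm}(\theta)=\mathbb E\,D\big(F_t^\pi(x),F_t^\theta(x)\big)\qquad\blacktriangleright\ \text{GM loss}$$

$$L_{\rm cgm}(\theta)=\mathbb E\,D\big(F_t^z(x),F_t^\theta(x)\big)\qquad\blacktriangleright\ \text{conditional GM loss}$$

The two losses differ by a constant in $\theta$ (Holderrieth et al., 2025, Prop. 2). So $L_{\rm gm}$ is the excess of the training loss over its optimum.

We call a design **fixed** if it depends on the data point $z$ but not on the distribution $\pi$. We do not require it to factorize over coordinates, to be symmetric, or to be efficiently computable.

## 3 One-layer flows

Let $d=2n$. Let $M$ be an invertible $d\times d$ matrix over $\mathbb F_2$, with first $n$ rows $M_1$ and last $n$ rows $M_2$. Let $f:\{0,1\}^n\to\{0,1\}^n$. The map

$$z\mapsto\big(M_1z,\ M_2z\oplus f(M_1z)\big)\qquad\blacktriangleright\ \text{one-layer flow}$$

is a linear layer followed by an additive coupling layer (Dinh et al., 2014; Tran et al., 2019). As base distribution we take $n$ fair bits followed by $n$ zeros. The resulting data distribution $\pi_{M,f}$ is uniform on

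$$C_{M,f}=\{z: M_2z=f(M_1z)\}.$$

One evaluation of $f$ yields an exact sample or an exact likelihood. A **random flow** has independent, uniformly distributed $M$ and $f$.

**Remark.** A design may embed $\{0,1\}^d$ in any state space and add dequantization noise, and a sampler may round its output. Models on $\mathbb R^d$ and models with auxiliary variables are therefore included.

## 4 Simulation-free objectives and impostors

**Networks.** A *predictor* is any measurable map $g$ from inputs to outputs. The input includes the time and any noise that the predictor uses. A **black-box network of size $r$** is an algorithm $g^f_{M,w}(x)$ that reads $x$, $M$ and at most $r$ bits of weights $w$, and queries $f$ at most $r$ times. All other computation is free.

A *training rule* is an arbitrary function $w=w(M,f)$, so training may inspect all of $f$ for unlimited time. The weights can encode a circuit. Hence one network of size $O(s\log s)$ represents all circuits with $s\ge d$ wires and $f$-gates.

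**Objectives.** A **simulation-free objective of size $r$** draws a batch $z_1,\dots,z_B\sim\pi$ independently. It then applies a Markov kernel to the batch to obtain a label $\xi$ and inputs $x_1,\dots,x_k$, where $B,k\le r$. The kernel depends neither on $\pi$ nor on the predictor. The loss is

$$L(g;\pi)=\mathbb E\,\ell\big(\xi,g(x_1),\dots,g(x_k)\big)\qquad\blacktriangleright\ \text{simulation-free loss}$$

The conditional GM loss of a fixed design has $B=k=1$, whether it trains a flow, a diffusion coefficient, a jump kernel or a superposition. Minibatch couplings have $B>1$. A consistency loss between two noisings of one point has $k=2$.

The **transcript** of a training example consists of $M$, $w$, the batch, the label, the inputs and the $k$ outputs.

**Samplers.** A **$T$-call sampler** is a randomized algorithm that makes at most $T$ adaptive calls in expectation, whichever predictor it is given. It has no other access to $f$.

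**Theorem 1 (Impostors).** *Fix a simulation-free objective and a black-box network, both of size $r\ge1$, and a training rule. Let $a$ be an integer with $6r\le a\le2^{n/7}$, and let $(M,f)$ be a random flow. There is a random predictor $\hat g$, carrying weights $w$, with the following properties.*

1. *The pair $(M,w)$ has the same law as under the training rule, but $w$ is independent of $f$ given $M$. Each call to $\hat g$ uses $f$ only through at most $a^6$ tests of membership in $C_{M,f}$.*
2. *On data from $\pi_{M,f}$, the transcripts of the trained network and of $\hat g$ are within total variation distance $6r/a$.*
3. *Every $T$-call sampler run with $\hat g$ outputs a point of $C_{M,f}$ with probability at most $(Ta^6+1)2^{-n}$.*

*All probabilities include the randomness of the flow and of $\hat g$.*

The proof is in Appendix A.1. The impostor runs the network on an unrelated coupling function, and corrects that function at the data points it can guess from its input. Training does not detect the substitution, because the network is unlikely to query a data point that cannot be guessed. During sampling there is no data point to guess.

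## 5 Lower bounds for black-box networks

### 5.1 Objectives that control sampling

We normalize the loss so that $|\ell(\xi,\cdot)|\le\Lambda(\xi)$, where $\mathbb E[\Lambda(\xi)^2\mid z_1,\dots,z_B]\le1$ for every batch. For Bregman losses with clipped outputs and square-integrable targets, this amounts to dropping the target-only term and rescaling. The **excess loss** of $g$ is $L(g;\pi)-\inf_{g'}L(g';\pi)$.

An objective is **$(\eta,T)$-sound** if some $T$-call sampler has the following property. For every one-layer flow and every predictor with excess loss at most $\eta$, the output lies in the support of the data with probability at least $1/2$.

This is weaker than the usual total variation guarantees. For Gaussian denoising on a suitable time grid, those hold with $T$ and $1/\eta$ polynomial in $d$ (Chen et al., 2023). Some condition of this kind is necessary, since every network minimizes a constant loss.

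**Theorem 2 (Exponential size).** *Let $d$ be sufficiently large. Fix a normalized, $(\eta,T)$-sound simulation-free objective and a black-box network, both of size $r$, where $r,T,1/\eta\le2^{d/100}$. For all but a $2^{-d/50}$ fraction of one-layer flows, every choice of weights has excess loss greater than $\eta/2$.*

See Appendix A.2 for the proof. For a sound GM design, the theorem says that the marginal generator cannot be approximated at subexponential size, although the network can sample the data with one query. By a union bound, it does not help to choose among $2^{d/100}$ such designs after seeing the flow.

### 5.2 Jump models

For jump models we can bound the loss in nats. Let the state space be finite, with a readout map to $\{0,1\}^d$. Write jump kernels as densities with respect to a reference probability kernel $\nu(y;x)$, for example the uniform law on single-token edits.

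A jump design is **$(R,\alpha)$-bounded**, for an integer $R\ge1$, if:

- the conditional densities $Q_t^z(y;x)$ lie in $[0,R]$;
- the network's densities $Q_t^\theta(y;x)$ lie in $[1/R,R]$;
- for every $z$, the conditional process reads out $z$ at time $1$ with probability at least $1-\alpha$.

We use the ELBO loss $\sum_y\nu(y;x)\,(Q^\theta_t-Q_t^z\ln Q_t^\theta)(y;x)$ of Holderrieth et al. (2025, App. D).

**Proposition 1.** *For every fixed $(R,\alpha)$-bounded jump design, every black-box network of size $r\ge1$, and a random flow,*

$$\mathbb E\,\min_w L_{\rm gm}(w)\ \ge\ (1-\alpha)\,n\ln2-7\ln(12rR^2).$$

The proof is in Appendix A.3. Note that $n\ln 2$ is the entire KL divergence from $\pi_{M,f}$ to the uniform distribution. For small $\alpha$ and subexponential $r$ and $R$, the loss therefore certifies almost no improvement over uniform noise.

## 6 Lower bounds without a black box

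A learner that sees a circuit for $f$ could exploit its structure, so the previous arguments no longer apply. We now treat this case in discrete time.

**Discrete-time designs.** For each even $d$, a design has $K$ steps and bit strings as states. Both $K$ and the length of the states are polynomial in $d$. The initial state $X_0$ is independent of $z$, and $X_{j+1}\sim\kappa_j(\cdot|X_j,z)$. The marginal kernel $\kappa_j^\pi(\cdot|x)$ is the posterior mean of $\kappa_j(\cdot|x,z)$ given $X_j=x$. For Euler steps $I+hQ^z$ of a jump model, it is the Euler step of the posterior mean generator.

Let $P^\pi$ and $P^\theta$ be the laws of the chains started from $X_0$ with kernels $\kappa^\pi_j$ and with learned kernels $\kappa_j^\theta$. The KL form of the GM loss is

$$L_{\rm gm}(\theta)=\sum_{j<K}\mathbb E\,{\rm KL}\big(\kappa^\pi_j(\cdot|X_j)\,\|\,\kappa_j^\theta(\cdot|X_j)\big)={\rm KL}(P^\pi\|P^\theta).$$

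**Gradual designs.** A design is **gradual** if there are kernels $\nu_j$, not depending on $z$, such that the following holds for uniform $z$ with probability at least $1/2$:

$$X_K=z\quad\text{and}\quad\kappa_j(X_{j+1}|X_j,z)\le2^{d/8}\,\nu_j(X_{j+1}|X_j)\ \text{ for all }j<K.\tag{1}$$

The inequality holds if each state has at most $2^{d/8}$ possible successors, as in single-token jump models, masked models and autoregression. It also holds with high probability for rounded Gaussian steps whose mean depends on $z$ by at most one noise standard deviation in norm. Indeed, the likelihood ratio of such a step has mean at most $e$.

The condition excludes noiseless flow steps from which $z$ can be read off. It cannot be dropped, because the one-step design $X_1=z$ has marginal kernel $\pi$, which the flow samples exactly.

**Learners.** An **efficient learner** is a randomized polynomial-time algorithm with polynomial advice depending on $d$ and the design. It receives $M$ and a circuit for $f$, and outputs circuits that sample the kernels $\kappa^\theta_j$. These kernels need not factorize.

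**Learning with Errors (LWE).** We use the standard assumption of Regev (2009) with polynomial modulus. Let $N$ and $q$ be polynomially bounded in $\lambda$, with $q$ a power of two. Let $G\in\mathbb Z_q^{N\times\lambda}$ and $h\in\mathbb Z_q^\lambda$ be uniform. Let $e$ have independent rounded $\mathcal N(0,\lambda)$ entries, conditioned to lie in $[-\lambda,\lambda]$.

*LWE* states that polynomial-size circuits distinguish $(G,Gh+e)$ from uniform only with negligible advantage. For $\gamma\in(0,1)$, *$\gamma$-subexponential LWE* states that circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$ for large $\lambda$.

**Theorem 3 (Hardness given the circuit).** *Fix a gradual discrete-time design and an efficient learner. Assuming LWE, there is a polynomial $s$ such that*

$$\max_{M,\ f\text{ of circuit size}\le s(d)}\ \mathbb E\,L_{\rm gm}(\theta)=\omega(\log d),$$

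*where the expectation is over the learner's coins. Assuming $\gamma$-subexponential LWE, for each $0<\gamma'<\gamma$ there is a polynomial $s$ for which this maximum exceeds $d^{\gamma'}$ for all large $d$.*

The proof is in Appendix A.4. Its difficulty is that a general path offers no structure in which to plant a hard problem. We obtain that structure from the learner itself.

If the learner fails on affine subspaces, we are done. Otherwise it yields a small circuit that recovers $z$ from a noisy state and $M_1z$. We hide this circuit, garbled and encrypted under the key $M_1z$, inside a coupling layer. Fitting the resulting flow would then recover the key.

## 7 What a learned path provides

The lower bounds use two features of GM: the path is independent of the data distribution, and training inputs are independent of network outputs. Relaxing either one is enough for one-layer flows.

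**Proposition 2.**

1. **Learned linear layer.** *For $d\ge8$ and each $M$, there is a gradual design depending only on $M$ with the following property. For every $f$, its marginal kernels for $\pi_{M,f}$ can be sampled exactly in polynomial time with one query to $f$.*
2. **One round of feedback.** *There is a loss, independent of the flow, that makes two sequential predictor calls and has the following properties. A black-box network with one query and no weights attains loss zero on every one-layer flow. Every predictor with loss at most $\eta$ yields a one-call sampler with total variation error at most $\eta$.*

See Appendix A.5. Together with Theorem 2, part 1 shows that no sound fixed design with subexponential parameters is optimal for black-box networks. On some data, autoregression in another basis is exponentially cheaper.

## 8 Related Work

**Barriers for particular paths.** Lin et al. (2021) prove complexity-theoretic limitations of autoregressive models. Ghio et al. (2024) compare flow, diffusion and autoregressive sampling on spin glasses and identify phase transitions that obstruct denoising. Montanari and Vu (2025) give easily sampled distributions for which Gaussian denoisers that are nearly optimal among efficient ones still produce poor samples. Their result is the closest precursor of Theorem 1. Dogariu and Bruna (2026) prove width lower bounds for shallow score networks. These works study specified corruptions, whereas our results quantify over the corruption. Cryptographic hardness for distribution learning goes back to Kearns et al. (1994). Here the learner is given both a sampler and a likelihood evaluator.

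**Sampling cost.** Xun and Price (2026) and Chen and Wang (2026) bound the number of calls to an accurate denoiser that sampling requires. We bound the cost of having an accurate network at all.

**Path design.** Shaul et al. (2023) optimize the kinetic energy of Gaussian paths. Latent diffusion (Rombach et al., 2022) and learned forward processes (Bartosh et al., 2024) adapt the corruption to the data. Our results give a worst-case reason for doing so.

**Techniques.** The search for likely queries in Theorem 1 follows Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). Lemma 1 is a form of the presampling lemma of Unruh (2007). Theorem 3 combines several known tools:

- garbling as a route to key-dependent encryption (Barak et al., 2010; Applebaum, 2011);
- encryption of affine functions of an LWE key (Applebaum et al., 2009);
- the lossy-matrix argument for weak secrets (Goldwasser et al., 2010);
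- blind garbled circuits (Brakerski et al., 2018).

Hiding a circuit in a public hash key also underlies the work of Canetti et al. (2019). To our knowledge, the reduction from GM to decoding along a general path is new, as is the use of the learner on affine flows to supply the hidden circuit.

## 9 Discussion

Fixing a probability path makes generative training a regression problem. We showed that, for the designs in Table 1, this regression can be intractable even when the data come from one coupling layer.

The results have limits. They concern worst-case targets, and they do not assert that these flows are learnable from samples. They bound the loss, so a network that ignores the path may still sample well. Theorem 3 requires efficient training and gradual steps. It remains open to prove its analogue for arbitrary weights, and to find natural data for which the path must be learned.

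## A Proofs

We use two elementary facts. For uniform $M$ and $z\ne z'$, the vector $M(z\oplus z')$ is uniform among nonzero vectors. Hence

$$\Pr[M_1z=M_1z']\le2^{-n}.\tag{2}$$

For probability measures $P,P'$ and any event $E$, data processing gives

$${\rm KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2.\tag{3}$$

### A.1 Proof of Theorem 1

**Removing the weights.**

**Lemma 1.** *Let $f$ be uniform, let $w$ be an $r$-bit function of $f$, and let $m,N\ge1$ be integers. There is a random restriction $A$ of $f$ to at most $mN$ points with the following property. Given $(w,A)$, draw $\tilde f$ uniformly among the extensions of $A$. For every randomized algorithm $\mathcal A$ making at most $N$ queries, the laws of $(w,\mathcal A^f(w))$ and $(w,\mathcal A^{\tilde f}(w))$ are within total variation distance $\sqrt{r/m}$.*

*Proof.* Start with the empty restriction $A_0$. Given $(w,A_j)$, compare the conditional law of $f$ with the uniform law on extensions of $A_j$. Let $\Delta_j$ be the expected KL divergence from the first to the second.

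Among decision trees of depth at most $N$, choose one that maximizes the KL divergence between the two induced laws on leaves. Call this maximum $\beta_j$. Run the tree on $f$ and add its queries to $A_j$ to obtain $A_{j+1}$.

The chain rule gives $\Delta_j=\mathbb E\beta_j+\Delta_{j+1}$. Moreover, $\Delta_0=I(w;f)\le r$. So $\mathbb E\beta_j\le r/m$ for some $j<m$, and we take $A=A_j$. With its coins fixed, $\mathcal A$ is a decision tree. Pinsker's and Jensen's inequalities give the claim. ∎

**Searching for data points.** Consider a reference experiment in which the batch is i.i.d. uniform on $\{0,1\}^d$. Let $\mathcal Z$ be the set of batch points, and let $x=x_I$ for an independent uniform index $I\le k$.

A *history* $H$ is a list of tested points with yes/no answers. Let $\mu_{x,H}(z)$ be the reference probability that $z\in\mathcal Z$, given $x$ and given that membership in $\mathcal Z$ produces the answers in $H$. Set it to zero if those answers are impossible.

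The procedure $\textsf{Search}(x)$ repeatedly tests the first untested $z$ with $\mu_{x,H}(z)>a^{-4}$. It stops when there is no such point or after $a^6$ tests. It returns the set $\Gamma(x)$ of points answered yes.

In the reference experiment, with answers given by $\mathcal Z$, each test succeeds with conditional probability greater than $a^{-4}$. At most $r$ tests succeed. The expected number of tests is therefore at most $ra^4$, and

$$\Pr[\textsf{Search}(x_I)\text{ makes }a^6\text{ tests}]\le r/a^2.\tag{4}$$

**The impostor.** For a set $\Gamma\subset\{0,1\}^d$, define the patched function $\tilde f[\Gamma]$ as follows. Its value at $u$ is $M_2z$ for the lexicographically first $z\in\Gamma$ with $M_1z=u$. If there is no such $z$, its value is $\tilde f(u)$.

Given $M$, draw an independent copy $f'$ of $f$ and put $w=w(M,f')$. Obtain $(A,\tilde f)$ from $f'$ by Lemma 1, with $m=a^2$ and $N=2r^2$. Define

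$$\hat g(x)=g_{M,w}^{\tilde f[\Gamma(x)]}(x),$$

where $\textsf{Search}$ is answered by membership in $C_{M,f}$. Property 1 holds by construction.

**Property 2.** We compare five experiments.

- $\mathsf E_0$ is the trained network on data from $\pi_{M,f}$.
- $\mathsf E_1$ draws $(w,A,\tilde f)$ as above, and uses $\tilde f$ both for the data and for the network's queries.
- $\mathsf E_2$ uses an i.i.d. uniform batch, independent of $(M,w,A,\tilde f)$, and answers queries by $\tilde f[\mathcal Z]$.
- $\mathsf E_3$ is $\mathsf E_2$, except that call $i$ uses $\tilde f[\Gamma(x_i)]$, with $\textsf{Search}$ answered by $\mathcal Z$.
- $\mathsf E_4$ is the impostor on data from $\pi_{M,f}$.

*From $\mathsf E_0$ to $\mathsf E_1$.* Producing a transcript takes at most $r+r^2\le 2r^2$ queries. Lemma 1, applied for each $M$, bounds the distance by $\sqrt r/a\le r/a$.

*From $\mathsf E_1$ to $\mathsf E_2$.* In both experiments the points $u_j=M_1z_j$ are i.i.d. uniform and independent of $(M,w,A)$. Condition on values that are distinct and outside the domain of $A$. In both experiments the oracle is then a uniform extension of $A$, and $M_2z_j$ is its value at $u_j$. The distance is at most $(r^2+2r^3a^2)2^{-n}\le r/(2a)$.

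*From $\mathsf E_2$ to $\mathsf E_3$.* Call $i$ has the same output in both unless its run in $\mathsf E_3$ queries $M_1z$ for some untested $z\in\mathcal Z$.

Consider the call $I$. Condition on $x=x_I$ and on a final history $H$ with fewer than $a^6$ tests. Let $\mu$ equal $\mu_{x,H}$ on untested points and zero elsewhere. Then $\mu\le a^{-4}$ and $\sum_z\mu(z)\le r$. Put $m_u=\sum_{z:M_1z=u}\mu(z)$.

The run is determined by $(x,H)$ and $(M,w,\tilde f)$, and the latter triple is independent of $(x,H,\mathcal Z)$. The run makes at most $r$ queries. By Cauchy–Schwarz, it hits an untested batch point with conditional probability at most $(r\sum_um_u^2)^{1/2}$. By (2),

$$\mathbb E_M\sum_um_u^2\le\sum_z\mu(z)^2+2^{-n}\Big(\sum_z\mu(z)\Big)^2\le ra^{-4}+r^22^{-n}.$$

Add (4) and multiply by $k\le r$ to cover all calls. The distance is at most $2r^2/a^2+r^{5/2}2^{-n/2}\le3r/a$.

*From $\mathsf E_3$ to $\mathsf E_4$.* In $\mathsf E_3$, draw another independent uniform function $f^\circ$ and set $f=f^\circ[\mathcal Z]$. Given distinct $u_j$, the flow and the batch have the same joint law as in $\mathsf E_4$.

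In that case, answers from $\mathcal Z$ and from $C_{M,f}$ agree unless a tested point lies in $C_{M,f^\circ}$. The at most $ra^6$ points tested in $\mathsf E_3$ are independent of $f^\circ$. The distance is at most $(r^2+ra^6)2^{-n}\le3r/(2a)$.

The four bounds sum to $6r/a$.

**Property 3.** Run the sampler with every membership test answered no. This run is independent of $f$. It tests at most $Ta^6$ points in expectation and outputs one more. Each of these points lies in $C_{M,f}$ with probability at most $2^{-n}$. If none does, the true run is identical and misses the support. ∎

### A.2 Proof of Theorem 2

Let $\chi\in\{0,1\}$ indicate that some weights have excess loss at most $\eta/2$, and let $p=\mathbb E\chi$. Use the training rule that selects optimal weights and appends the bit $\chi$. Apply Theorem 1 with size $r+1$ and $a=\lfloor2^{n/7}\rfloor$.

Let $L^*(M,f)=\inf_gL(g;\pi_{M,f})$ and $\bar L(M)=\mathbb E_fL^*(M,f)$. Changing one value of $f$ moves the law of the batch by at most $r2^{-n}$ in total variation. It therefore changes $L^*$ by at most $2r2^{-n}$. The bounded-differences bound on the variance gives $\mathbb E|L^*-\bar L|\le r2^{-n/2}$. So the trained network $g$ satisfies

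$$\mathbb E\big[\chi\,(L(g;\pi_{M,f})-\bar L)\big]\le p\eta/2+r2^{-n/2}.$$

For the impostor, the appended bit $\chi$ is independent of $f$ given $M$. We may therefore replace $\bar L$ by $L^*$ in the corresponding expectation.

By property 3 and Markov's inequality, the sampler's success probability given $(M,f,\hat g)$ is below $1/2$, except with probability $2(Ta^6+1)2^{-n}$. Whenever it is below $1/2$, soundness forces excess loss greater than $\eta$. Hence

$$\mathbb E\big[\chi\,(L(\hat g;\pi_{M,f})-\bar L)\big]\ge\eta\big(p-2(Ta^6+1)2^{-n}\big).$$

The term $\mathbb E[\chi\bar L]$ is the same in both experiments. Couple the transcripts optimally and apply Cauchy–Schwarz with the envelope $\Lambda$. The two left-hand sides then differ by at most $2\sqrt{6(r+1)/a}$. It follows that

$$p\le\frac2\eta\Big(2\sqrt{6(r+1)/a}+r2^{-n/2}\Big)+4(Ta^6+1)2^{-n}.$$

Since $r,T,1/\eta\le2^{n/50}$, the right side is $O(2^{-(1/14-3/100)n})$. For large $n$ this is at most $2^{-n/25}=2^{-d/50}$. ∎

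### A.3 Proof of Proposition 1

Put $a=12rR^2$. If $a^7>2^n$, the claimed bound is negative. Otherwise apply Theorem 1 to the optimal training rule.

The loss takes values in an interval of length $R+2R\ln R\le2R^2$. So the expected conditional losses of the network and the impostor differ by at most $2R^2\cdot6r/a=1$. The same holds for their expected GM losses, because $L_{\rm cgm}-L_{\rm gm}$ depends only on the flow.

The rates are bounded, so the marginal generator generates the marginal path. By the change-of-measure formula for jump processes, $L_{\rm gm}$ is the KL divergence from the path law of the marginal process to that of the model. The marginal process reads out a point of $C_{M,f}$ with probability at least $1-\alpha$.

The model can be simulated exactly by thinning a Poisson process of rate $R$, which is an $R$-call sampler. Property 3, inequality (3) and Jensen's inequality give

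$$\mathbb E\min_wL_{\rm gm}(w)\ge(1-\alpha)\ln\frac{2^n}{Ra^6+1}-\ln2-1.$$

Since $2e(Ra^6+1)\le a^7$, the claim follows. ∎

### A.4 Proof of Theorem 3

Let $\eta=c\ln d$ for an arbitrary constant $c>0$ in the first case, and $\eta=d^{\gamma'}$ in the second. We construct two random flows of polynomial size, with a size bound that does not depend on $c$. We then show that, for large $d$, the learner cannot have expected loss at most $\eta$ on both. Put

$$\delta=\frac{e^{-10(\eta+1)}}{K+1},\qquad m=\lceil n/\delta\rceil.$$

**Step 1: A time of intermediate uncertainty.** Draw $z$ uniformly from $\{0,1\}^d$, and draw $X=(X_0,\dots,X_K)$ from the conditional chain. Let $\mu_j(\cdot|x)$ be the posterior of $z$ given $X_j=x$. Put $\sigma_j=-\log_2\mu_j(z|X_j)$, so that $\sigma_0=2n$.

When $\sigma_K\le3n/4$, let $J\ge1$ be the smallest index such that $\sigma_j\le3n/4$ for all $j\ge J$. Define

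$$\mathcal G=\{X_K=z,\ \sigma_K\le3n/4,\ \sigma_J\ge n/4\}.$$

Conditioning on $X_K$ shows that $\Pr[X_K=z,\ \sigma_K>3n/4]\le2^{-3n/4}$.

For each $x'$, at most $2^{n/4}$ points $z$ have $\mu_{j+1}(z|x')>2^{-n/4}$. Consider the event that step $j$ obeys the inequality in (1), that $\sigma_j>3n/4$, and that $\sigma_{j+1}<n/4$. Given $X_j=x$, its probability is at most

$$\sum_{x'}2^{n/4}\cdot2^{-3n/4}\cdot2^{n/4}\nu_j(x'|x)=2^{-n/4}.$$

Since $\sigma_{J-1}>3n/4$, a union bound over $j$ gives $\Pr[\mathcal G]\ge1/2-o(1)$.

**Step 2: A small loss gives a decoder.** Call a random flow with support $C$ *spread* if a sample $z$ from it is uniform after averaging over the flow, and $\Pr[z'\in C\mid z]\le2^{-n}$ for all $z'\ne z$. Then $(z,X)$ has the law of Step 1, and $X$ is independent of the flow given $z$.

Define a list decoder $\mathcal D(\text{flow},j,x)$ as follows. It runs the learner once on the flow. It then runs the learned chain $m$ times from state $x$ at step $j$, and lists the endpoints.

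**Lemma 2.** *If the learner has expected loss at most $\eta$ on a spread random flow, then*

$$\Pr[\mathcal G,\ z\notin\mathcal D(\text{flow},J,X_J)]\le1/10+o(1).$$

*Proof.* Under the flow's distribution $\pi$, the posterior of $z\in C$ is $\pi_j(z|x)=\mu_j(z|x)/\sum_{z'\in C}\mu_j(z'|x)$. We set it to zero where it is undefined. Thus

$$1-\pi_j(z|X_j)\le2^{\sigma_j}\sum_{z'\in C\setminus\{z\}}\mu_j(z'|X_j).$$

Averaging over the flow given $(z,X)$ yields

$$\mathbb E\big[(1-\pi_j(z|X_j))\,\mathbf 1\{\sigma_j\le3n/4\}\big]\le2^{-n/4}.\tag{5}$$

Fix the flow. The chain $P^\pi$ has the same laws of consecutive pairs as $X$. Its backward kernel at $x'$ is therefore the $\pi_{j+1}(\cdot|x')$-mixture of the backward kernels of the conditional chains.

We construct $Y\sim P^\pi$ backwards together with $X$, starting from $Y_K=X_K$. At each step draw $z'\sim\pi_{j+1}(\cdot|Y_{j+1})$. If $z'=z$ and $Y_{j+1}=X_{j+1}$, set $Y_j=X_j$. Otherwise draw $Y_j$ from the backward kernel for $z'$.

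Sum (5) over $j$. Outside an event of probability $3(K+1)2^{-n/4}$, the event $\mathcal G$ implies $Y_J=X_J$ and $\pi_J(z|X_J)>1/2$.

Let $P^\theta_j(\cdot|x)$ be the endpoint law of the learned chain started at $(j,x)$. Let $\mathcal B$ be the set of paths $y$ for which some $j$ satisfies

$$\pi_j(y_K|y_j)>1/2\quad\text{and}\quad P^\theta_j(y_K|y_j)<\delta.$$

Given $y_j$, at most one endpoint meets the first condition. So $P^\theta(\mathcal B)\le(K+1)\delta=e^{-10(\eta+1)}$. By (3), averaged over the flow and the learner's coins, $\Pr[Y\in\mathcal B]\le1/10$.

On the remaining part of $\mathcal G$ we have $P_J^\theta(z|X_J)\ge\delta$. There, $m$ runs miss $z$ with probability at most $e^{-n}$. ∎

**Step 3: The affine flow.** Draw $M$ uniformly and independently of $(z,X)$. Write $u=M_1z$ and $v=M_2z$. The first flow has support $\{z':M_1z'=u\}$. It is obtained by swapping the halves of $M$ and using the constant coupling function $u$. Given this flow, $z$ is uniform on its support. By (2), the flow is spread.

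Let $\rho$ denote the coins of $\mathcal D$. For each $(M,j,x,\rho,i)$, define a map $\varphi:\{0,1\}^n\to\{0,1\}^n$. On input $u'$, it computes the $i$th entry of $\mathcal D$ for the affine flow with constant $u'$, and multiplies that entry by $M_2$. It returns zero if the entry is not a $d$-bit string.

Computing $\varphi$ takes one run of the learner and one run of the chain. So $\varphi$ has circuit size at most a polynomial $s_0(d)$ that does not depend on $m$.

Let $\mathcal F$ be the event that $\mathcal G$ holds and that $z$ appears in the list for the affine flow. On $\mathcal F$, take $(j,x)=(J,X_J)$ and let $i$ be the first position of $z$ in the list. Then

$$\varphi(u)=v.\tag{6}$$

**Step 4: The second flow.** We use the following result.

**Blind garbling** (Brakerski et al., 2018). *If one-way functions exist, then for each polynomial size bound there are efficient algorithms $\textsf{Garble}$, $\textsf{Eval}$ and $\textsf{Sim}$ with the following properties. Given a circuit $\psi:\{0,1\}^n\to\{0,1\}^n$ of that size, $\textsf{Garble}$ outputs a string $\hat\psi$ and labels $L_{t,0},L_{t,1}$ for $t\le n$. Write $W(u)=(\hat\psi,L_{1,u_1},\dots,L_{n,u_n})\in\{0,1\}^N$. For every $\psi$ and $u$:*

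- *$\textsf{Eval}(W(u))=\psi(u)$, where $\textsf{Eval}$ is deterministic;*
- *$W(u)$ is computationally indistinguishable from $\textsf{Sim}(\psi(u))$;*
- *on a uniform input, the output of $\textsf{Sim}$ is computationally indistinguishable from uniform.*

LWE implies one-way functions. The reductions behind this result run in polynomial time. In the subexponential case, a polynomially larger security parameter therefore gives negligible advantage against circuits of size $2^n$. We extend $\textsf{Eval}$ by zero to malformed strings.

The map $W$ is affine over $\mathbb F_2$. We write it as $W(u)=w_0\oplus W_1u$.

Apply the result to circuits $\varphi\oplus b$ with $b\in\{0,1\}^n$, padded to a common size $s_0(d)+O(d)$. Set $\lambda=\lfloor n^\tau\rfloor$, where $\tau=1/2$ in the first case and $\gamma'/\gamma<\tau<1$ in the second. Let $q$ be the least power of two with $q\ge40Nn\lambda$.

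For $A\in\mathbb Z_q^{N\times n}$ and $y\in\mathbb Z_q^N$, define

$$F_{A,y}(u')=\textsf{Eval}\big(\operatorname{msb}(y-Au')\big),$$

where $\operatorname{msb}$ takes the most significant bit of each entry. Draw $(A,y)$ uniformly and independently of everything else, and put $b=v\oplus F_{A,y}(u)$. The second flow is $(M,\ F_{A,y}\oplus b)$. Let $s(d)$ be a polynomial bound on the circuit sizes of both flows.

Given $(M,A,y)$, the pair $(u,b)$ is uniform. So, given the flow, $z$ is uniform on its support. A point $z'=z\oplus\Delta$ with $\Delta\ne0$ lies in the support exactly when

$$M_2\Delta=F_{A,y}(M_1z)\oplus F_{A,y}(M_1z').$$

If $M_1\Delta=0$, this fails because $M$ is invertible. If $M_1\Delta\ne0$, then $M_2\Delta$ is uniform given $M_1$. To see this, replace $M_2$ by $M_2+UM_1$ for a uniform $n\times n$ matrix $U$, which preserves the law of $M$. So the second flow is spread.

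Suppose the learner has expected loss at most $\eta$ on both flows. Let $\mathcal S$ be the event that $\mathcal F$ holds and that $\mathcal D$, run with fresh coins on the second flow at $(J,X_J)$, lists $z$. Step 1 and two applications of Lemma 2 give

$$\Pr[\mathcal S]\ge3/10-o(1).\tag{7}$$

**Step 5: The second flow cannot be decoded.** Fix an outcome of $(z,X,M,\rho)$ in $\mathcal F$. With this outcome hard-wired, $\mathcal S$ is a randomized test of $(A,y,b)$ of size $m\cdot{\rm poly}(d)$. In particular, the test need not evaluate the design.

Its size is polynomial in the first case. In the second it is $2^{O(d^{\gamma'})}=2^{o(\lambda^\gamma)}$. The assumptions hold against non-uniform circuits, so the error bounds below are uniform over the fixed outcome.

Let $e$ be uniform on $\{0,\dots,q/2-1\}^N$. The triple $(A,y,b)$ can be generated by drawing $A$ and $\omega\in\{0,1\}^N$ uniformly and setting

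$$y=Au+e+\tfrac q2\,\omega,\qquad b=v\oplus\textsf{Eval}(\omega).$$

We change this procedure three times.

*(i) Insert the garbled circuit.* Draw $b'$ uniformly, garble $\varphi\oplus b'$, and use $\omega=W(u)$. The value $\varphi(u)\oplus b'$ is uniform, so $\omega$ is indistinguishable from uniform. The probability of $\mathcal S$ changes by $o(1)$. By (6), we now have $b=b'$.

Put $A'=A+\frac q2W_1$, which is uniform and independent of $(b',W)$. Multiplication by $q/2$ modulo $q$ depends only on parity. Hence

$$A=A'-\tfrac q2W_1,\qquad y=(A'u+e)+\tfrac q2w_0,\qquad b=b'.$$

*(ii) Make the matrix lossy.* Replace $A'$ by $GH+E$, where $G\in\mathbb Z_q^{N\times\lambda}$ and $H\in\mathbb Z_q^{\lambda\times n}$ are uniform and $E$ has LWE noise entries. Apply LWE to the $n$ columns one at a time. The probability of $\mathcal S$ changes by $o(1)$.

*(iii) Remove the noise term.* In $y$, replace $GHu+Eu+e$ by $G(Hu)+e$. Each entry of $Eu$ has absolute value at most $n\lambda$. The change in total variation is therefore at most $Nn\lambda/(q/2)\le1/20$.

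Now average again over $(z,X,M,\rho)$. In the final experiment, the decoder's list is a function of $(J,X_J,i,Hu)$ and of randomness independent of $(z,X)$. That randomness consists of $M,\rho,b',G,H,E,e$ and the coins of $\textsf{Garble}$ and $\mathcal D$.

Substitute fixed values $(j,i,h)$ for $(J,i,Hu)$. The resulting list has $m$ entries and is independent of $z$ given $X_j$. The probability that it contains $z$ while $\sigma_j\ge n/4$ is at most $m2^{-n/4}$. A union bound over $(j,i,h)$ shows that, in the final experiment, $\mathcal S$ has probability at most

$$(K+1)\,m^2q^\lambda\,2^{-n/4}=o(1),$$

because $m$ and $q^\lambda$ are $2^{o(n)}$. So $\Pr[\mathcal S]\le1/20+o(1)$ in the original experiment, which contradicts (7).

For all large $d$, one of the two random flows therefore has expected loss greater than $\eta$. So does one of its realizations. Since $s$ does not depend on $c$, both claims follow. ∎

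### A.5 Proof of Proposition 2

*Part 1.* For $j\le d$, let $X_j$ be the first $j$ bits of $Mz$, and let a final step apply $M^{-1}$. Each state has at most two successors, so the design is gradual. Under $\pi_{M,f}$, the first $n$ marginal kernels append fair bits, which form $u$. The next $n$ append the bits of $f(u)$.

*Part 2.* Give the predictor an encoding mode $g_{\rm e}:\{0,1\}^d\to\{0,1\}^n$ and a decoding mode $g_{\rm d}:\{0,1\}^n\to\{0,1\}^d$. Use the loss $\Pr_{z\sim\pi}[g_{\rm d}(g_{\rm e}(z))\ne z]$. It vanishes for $g_{\rm e}(z)=M_1z$ and $g_{\rm d}(u)=M^{-1}(u,f(u))$.

If the loss is at most $\eta$, then at least $(1-\eta)2^n$ support points lie in the image of $g_{\rm d}$. Applying $g_{\rm d}$ to a uniform code gives each of them probability at least $2^{-n}$. The total variation error is therefore at most $\eta$. ∎
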